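# Minimax Optimal Learning of Independent Policies for Safe Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies a team of agents that must learn independent policies maximizing a common return under coupled safety constraints. The problem is non-convex and has a positive duality gap, so existing decentralized methods guarantee only stationarity, an equilibrium, or optimality up to a non-vanishing error. We determine how many rollouts are needed to solve it globally. With $S$ states per step, $A$ joint actions, horizon $H$, and returns scaled to $[0,1]$, our algorithm finds an $\epsilon$-optimal and $\epsilon$-feasible product policy from $\widetilde O(SAH^2/\epsilon^3)$ rollouts. It needs no simulator and no Slater condition, the bound has no burn-in term, and the number of constraints enters only logarithmically. A lower bound matches this rate in $S$, $A$, $H$ and $\epsilon$ simultaneously when $S\ge H/\epsilon$. At high accuracy, we show that two agents with one constraint already need as many rollouts as it takes to learn the value of every policy under every reward. The main tool is a nearly horizon-free bound on the fat-shattering dimension of approximate solutions of the Bellman equation.

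## Introduction

In safe multi-agent reinforcement learning (MARL), each agent has a reward and safety constraints that depend on the actions of the whole team. Once deployed, every agent draws its action independently given the state. The joint policy is therefore a *product* policy, and it is this product policy that has to be safe.

### Background of Safe Multi-Agent RL

Lu et al. (2021) formulated this problem for networked agents and proposed Safe Dec-PG, a primal-dual policy gradient method driven by truncated rollouts. Their guarantee concerns stationary points of the Lagrangian. They hoped for more, since single-agent constrained RL has no duality gap. Chen, Zhou, and Huang (2024) then showed that the gap can be positive for product policies. This leaves a basic question: how much interaction does a team need to solve the constrained problem itself?

### Related Work

The algorithms of Chen, Zhou, and Huang (2024) converge up to error terms that need not vanish. Alatur et al. (2023) and Jordan, Barakat, and He (2024) learn constrained Nash policies, which need not be optimal for the team.

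If the agents may correlate their actions, the problem becomes an ordinary constrained Markov decision process (MDP). With a simulator and one constraint, it is then no harder than an unconstrained MDP (Vaswani, Yang, and Szepesvári 2022). With rollouts and a fixed number of constraints, the leading term is $SA\,\mathrm{poly}(H)/\epsilon^2$ (Miryoosefi and Jin 2022). For product policies, the best global guarantee we know of comes from reward-free exploration (Ménard et al. 2021), which evaluates all policies and costs $S^2$.

| Method | Policy | Guarantee | Data |
|---|---|---|---|
| Lu et al. (2021) | product | stationary point | $\widetilde O(\epsilon^{-6})$ rollouts |
| Vaswani et al. (2022) | correlated | global | $\widetilde O(SAH/\epsilon^2)$ simulator calls |
| Ménard et al. (2021), then planning | product | global | $\widetilde O(S^2AH/\epsilon^2)$ rollouts, $\epsilon\le 1/H$ |
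| **This work, upper bound** | product | global | $\widetilde O(SAH^2/\epsilon^3)$ rollouts |
| **This work, lower bound** | product | global | $\widetilde\Omega(SAH\min\{S,H/\epsilon\}/\epsilon^2)$ rollouts |

Table 1: Returns are scaled to $[0,1]$. The first two rows are discounted, with $H=1/(1-\gamma)$.

The closest ideas come from supervised learning. Larsen, Montasser, and Zhivotovskiy (2024) derandomize a predictor by fixing its heavy inputs and rounding the rest. Noarov and Roth (2026) constrain an online learner by a preliminary estimate and then round its output, which is the outline we follow. Lu, Noarov, and Roth (2026) prove that determinism has a polynomial statistical cost for calibrated multiaccuracy. In those problems the learner's decisions do not change the input distribution, so neither exploration nor a horizon arises.

### Main Contributions

- **(Global optimality)** We solve the constrained problem over product policies from rollouts alone, at a cost linear in $S$ at every accuracy.
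- **(Tightness)** The dependence on $S$, $A$, $H$ and $\epsilon$ is optimal up to logarithms when $S\ge H/\epsilon$.
- **(Technique)** Functions with one-sided Bellman residual of total size $R$ have fat-shattering dimension $\widetilde O((1+R)/a)$ at scale $a$. Direct discretization loses a factor $H$, and removing that factor makes the upper bound tight.

## Safe MARL with Independent Policies

### Episodic Multi-Agent Constrained MDP

We use the finite-horizon version of the model of Lu et al. (2021).

**Definition 1.** The state space $\mathcal S$ is a disjoint union of $H$ layers, each with at most $S$ states. Episodes start at $s_1$. The joint action space $\mathcal A=\prod_i\mathcal A_i$ has $A$ elements. A pair $z=(s,a)\in\mathcal Z=\mathcal S\times\mathcal A$ leads to the next layer according to an unknown law $P_z$. There are functions $r_0,\dots,r_M:\mathcal Z\to[0,1/H]$, with $M\ge1$. Here $r_0$ is the team-average reward, and $r_1,\dots,r_M$ are the constraint functions of all the agents.

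We write $P_zV$ for the mean of $V$ under $P_z$. Value functions vanish once the episode ends. The *flow* $N^\pi(z)$ is the probability that policy $\pi$ visits $z$, and $J_j(\pi)=\langle N^\pi,r_j\rangle$. For $\mathcal Z'\subseteq\mathcal Z$, let $N^{\pi,\mathcal Z'}(z)$ be the probability of visiting $z$ with all pairs up to and including $z$ in $\mathcal Z'$.

Let $\Pi$ be the set of Markov product policies $\pi(a|s)=\prod_i\pi_i(a_i|s)$. The team's problem is

$$J^\star=\max_{\pi\in\Pi}J_0(\pi)\quad\text{s.t.}\quad J_j(\pi)\ge c_j,\quad j=1,\dots,M.\tag{1}$$

**Definition 2.** A policy $\pi\in\Pi$ is an *$\epsilon$-solution* if $J_0(\pi)\ge J^\star-\epsilon$ and $J_j(\pi)\ge c_j-\epsilon$ for all $j\ge1$. Let $\mathsf K^\star$ be the least number of rollouts with which some learner returns an $\epsilon$-solution, with probability at least $2/3$, on every feasible instance of the given size.

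### Main Challenges of Learning Product Policies

- Mixtures of product policies leave $\Pi$, so primal-dual iterates cannot simply be averaged.
- The solution of an empirical version of (1) can overfit, and we cannot afford to evaluate all policies.
- Without a simulator the team must explore. Any burn-in term quadratic in $S$ would dominate our bound for large $S$.

## Safe Plan-Correct-Round Algorithm

The algorithm plans in an empirical model and accepts that the plan overfits. It corrects the plan on fresh data, deviating only slightly at each state, and then rounds the deviations. For a large universal constant $C_0$, set

$$\ell=\log\frac{4SAHM}{\epsilon},\qquad \delta=\frac{\epsilon^2}{H\ell},\qquad m=\Big\lceil\frac{C_0H\ell^8}{\epsilon^2}\Big\rceil,\qquad T=\Big\lceil\frac{C_0SAHm\ell}{\epsilon}\Big\rceil .$$

If any step cannot be carried out, the output is arbitrary.

### Step 1: Exploration

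We use the Q-learning weights of Jin et al. (2018), with a bonus inversely proportional to the count as in Ménard et al. (2021). Let $\alpha_i=\frac{H+1}{H+i}$ and $\alpha_k^i=\alpha_i\prod_{l=i+1}^k(1-\alpha_l)$.

In episode $t\le T$, suppose that $z$ was visited in the earlier episodes $t_1,\dots,t_k$, with successors $s'_1,\dots,s'_k$. Put

$$Q_t(z)=\min\Big\{1,\ \frac{2m}{k}+\sum_{i=1}^k\alpha_k^iV_{t_i}(s'_i)\Big\},\qquad V_t(s)=\max_aQ_t(s,a),$$

with $Q_t(z)=1$ if $k=0$. Play a deterministic greedy policy $\pi_t$.

Let $n_z$ be the final counts and $\mathcal K=\{z:n_z\ge m\}$. Replay each $\pi_t$ sixteen times. For $z\in\mathcal K$, the first $n_z$ replayed successors define the empirical law $\widehat P_z$. The next $m$ are reserved for Step 3.

### Step 2: Planning

For $\sigma\in\Pi$ and $\mathcal Z'\subseteq\mathcal K$, let $\widehat N$ denote $N^{\sigma,\mathcal Z'}$ computed under $\widehat P$. Choose $(\sigma,\mathcal Z')$ to maximize $\langle\widehat N,r_0\rangle$ subject to

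$$\langle\widehat N,r_j\rangle\ge c_j-2\epsilon\quad(j\ge1),\qquad \sum_{z\in\mathcal Z'}\widehat N(z)\frac m{n_z}\le50\epsilon.\tag{2}$$

Record the targets $\hat c_j=\langle\widehat N,r_j\rangle$ for $j=0,\dots,M$.

### Step 3: Correction

The *augmented MDP* has an extra action $*$ at each state $s$, which plays $a\sim\sigma(\cdot|s)$. For a measure $x$ on its state-action pairs, the *deviation* at $s$ is $\mathrm{dev}_x(s)=\sum_{b\ne*}x(s,b)$.

Let $\mathcal M'$ be the augmented MDP in which playing a pair outside $\mathcal K$, directly or through $*$, earns nothing and ends the episode. Its transition laws are denoted $P'$, and its rewards at $*$ are the corresponding means. Add a dummy criterion with $r_{M+1}=0$ and $\hat c_{M+1}=0$, and write $r_\lambda=\sum_j\lambda(j)r_j$.

Start from the uniform policy $\mu_1$. For $t=1,\dots,m$, do the following.

1. Form the probability vectors
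$$\lambda_t(j)\propto\exp\Big(-\epsilon\sum_{i<t}(Y_i(j)-\hat c_j)\Big),\qquad p_t(s)\propto\exp\Big(\sum_{i<t}D_i(s)\Big).$$
Playing $b\ne*$ at $s$ incurs the penalty $u_t(s)=(\epsilon/\delta)p_t(s)$.

2. Roll out $\mu_t$ once in $\mathcal M'$. *Cut* the rollout just before the first action, if any, that would bring the accumulated penalty above $2$. Let $Y_t(j)$ be the total of $r_j$ on the retained part. Let $D_t(s)$ indicate that the retained part plays some $b\neq*$ at $s$.

3. Use the $t$-th reserved samples to obtain one successor $s'_t(s,b)\sim P'_{s,b}$ for every pair. For $b=*$, first draw $a\sim\sigma(\cdot|s)$. Going backward through the layers, set
$$q_t(s,b)=r_{\lambda_t}(s,b)-u_t(s)\mathbf 1\{b\ne*\}+W_t(s'_t(s,b)),$$
$$W_t(s)=\frac1\epsilon\log\sum_b\mu_t(b|s)e^{\epsilon q_t(s,b)},\qquad \mu_{t+1}(b|s)=\mu_t(b|s)e^{\epsilon(q_t(s,b)-W_t(s))}.$$

The last update is exponential weighting over paths (Takimoto and Warmuth 2003), applied to a freshly sampled graph in each round.

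### Step 4: Rounding

For each layer separately, generate $\lceil(SH/\epsilon)\log(100SH)\rceil$ new cut rollouts. Each uses $(\mu_t,u_t)$ for an independent uniform $t\le m$. Assign to each state of that layer the first retained action recorded there, or $*$ if there is none.

The output policy plays $\sigma(\cdot|s)$ where the assigned action is $*$, and plays the assigned joint action elsewhere. It belongs to $\Pi$.

## Performance Analysis

### Assumptions

**Assumption 1.** Problem (1) is feasible.

**Assumption 2.** States and joint actions are publicly observed, each agent knows its own reward, constraint functions and thresholds, and the communication graph is connected.

The agents can thus broadcast these data and a random seed once, and then run identical copies of the algorithm. Given the seed, every rollout uses a policy in $\Pi$. Executing the output needs no seed and no communication.

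### Sample Complexity

**Theorem 1.** *Under Assumptions 1 and 2, for every $\epsilon\in(0,1)$, the algorithm run with accuracy $\epsilon/1222$ returns an $\epsilon$-solution with probability at least $4/5$. Hence*

$$\mathsf K^\star=O\Big(\frac{SAH^2}{\epsilon^3}\log^9\frac{4SAHM}{\epsilon}\Big).$$

**Theorem 2.** *There is a universal $c>0$ with the following property. Suppose that there are at least two agents, each with at least two actions, and that $S\ge1/c$ and $H\ge4\log_2S$. Let*

$$d=\min\{S,H/\epsilon\}\ \text{ if }M\ge1/\epsilon,\qquad d=\min\{S,H+1/\epsilon\}\ \text{ otherwise}.$$

*If $\epsilon\le c/\log^2d$, then*

$$\mathsf K^\star\ge\frac{c\,SAH\,d}{\epsilon^2\log^5d}.$$

*This holds even for a centralized learner, on instances that satisfy Slater's condition.*

**Corollary 1.** *Assume the conditions of Theorem 2. If $M\ge1/\epsilon$, and either $S\ge H/\epsilon$ or $\epsilon\le1/H$, then*

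$$\mathsf K^\star=\widetilde\Theta\Big(\frac{SAH}{\epsilon^2}\min\Big\{S,\frac H\epsilon\Big\}\Big).$$

*If $\epsilon\le\min\{1/S,1/H\}$, then $\mathsf K^\star=\widetilde\Theta(S^2AH/\epsilon^2)$ for every $M\ge1$.*

The horizon dependence rests on the next result. A set $E\subseteq\mathcal S$ is *$a$-shattered* by a function class if there are levels $(l_s)_{s\in E}$ such that, for every $\xi\in\{\pm1\}^E$, some member $V$ satisfies $\xi_s(V(s)-l_s)\ge a$ on $E$.

**Theorem 3.** *Fix a reward $r$ and let $\mathcal TV(s)=\max_a\{r(s,a)+P_{s,a}V\}$. Let $\mathcal F_R$ consist of all $V:\mathcal S\to[0,1]$ with $0\le\mathcal TV-V\le1$ and $\|\mathcal TV-V\|_1\le R$. For $0<a\le1$, every set $a$-shattered by $\mathcal F_R$ has size*

$$O\Big(\frac{1+R}{a}\log^3\frac{2SH}a\Big).$$

*Remark 1.* The rate can be read off from three costs. Rounding tolerates a deviation of about $\delta\approx\epsilon^2/H$ per state. By Theorem 3, deviations of this size can undo the overfitting once $m\approx1/\delta$. Exploring to that level takes about $SAHm/\epsilon$ rollouts.

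*Remark 2.* The guarantee is statistical. Step 2 is a non-convex planning problem, for which we claim no efficient method. The other steps take polynomial time.

## Concluding Remarks

Under the conditions of Corollary 1, learning a safe product policy costs a factor $\min\{S,H/\epsilon\}$ more than the unconstrained rate $SAH/\epsilon^2$, up to logarithms.

Several questions remain. With few constraints and large $S$, our bounds differ by a factor of order $\min\{H,1/\epsilon\}$. We do not treat stationary policies in discounted problems. The algorithm also does not keep the reward tables private or enforce safety during exploration.

## Supplemental Material

Below, $C$ denotes universal constants that do not depend on $C_0$.

### A. Exploration and Planning

**Lemma 1.** *With probability at least $0.99$, there is a set $\mathcal Z^\circ\subseteq\mathcal K$, determined by $P$ and the counts, such that every policy $\pi$ satisfies*

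$$\mathbb P_\pi(\text{some pair outside }\mathcal Z^\circ\text{ is played})+\sum_{z\in\mathcal Z^\circ}N^{\pi,\mathcal Z^\circ}(z)\frac m{n_z}\le\epsilon.\tag{3}$$

*Also, with probability at least $0.99$, the replay visits every $z\in\mathcal K$ at least $2n_z$ times.*

*Proof.* Let $n_t(z)$ be the count before episode $t$. With $m/0=\infty$, define

$$U_t(z)=\min\{1,\ m/n_t(z)+P_zU_t\},\qquad U_t(s)=\max_aU_t(s,a).$$

These functions are predictable and non-increasing in $t$. By Lemma 4.1 of Jin et al. (2018), the weights, which sum to one over $i$, satisfy $\alpha_k^i\le2H/k$ and $\sum_{k\ge i}\alpha_k^i=1+1/H$.

Let $g(x)=(x+x^2)/2$, which is increasing and $\frac32$-Lipschitz on $[0,1]$. For a random $X\in[0,1]$, the variable $\Delta=g(\mathbb EX)-g(X)$ has mean $-\frac12\mathrm{Var}X$ and second moment at most $\frac94\mathrm{Var}X$. Since $e^y\le1+y+y^2$ for $y\le1$, we get $\mathbb Ee^{\theta\Delta}\le1$ for $0\le\theta\le2/9$.

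Apply this at the $i$-th visit to $z$, with $\theta=k\alpha_k^i/(9H)$. Markov's inequality for the resulting supermartingale and a union bound show that, with probability at least $0.99$, for all $z$ and $k$,

$$\sum_{i=1}^k\alpha_k^i\big[g(P_zU_{t_i})-g(U_{t_i}(s'_i))\big]\le\frac{9H\log(100SAHT)}k\le\frac m{2k}.$$

On this event $Q_t\ge g(U_t)$, by induction on $t$. Indeed, either $Q_t(z)=1$, or

$$Q_t(z)\ge\frac{2m}k+\sum_i\alpha_k^ig(U_{t_i}(s_i'))\ge\frac{3m}{2k}+g(P_zU_t)\ge g(U_t(z)).$$

Let $s_h^t$ be the state at step $h$ of episode $t$. Summing the definition of $Q_t$ over the greedy pairs gives

$$\sum_tV_t(s_h^t)\le3SAm(1+\log T)+\Big(1+\frac1H\Big)\sum_tV_t(s_{h+1}^t).$$

Therefore $\frac T2U_{T+1}(s_1)\le\sum_tV_t(s_1)\le3eSAHm(1+\log T)$, and so $U_{T+1}(s_1)\le\epsilon$. Take $\mathcal Z^\circ=\{z:U_{T+1}(z)<1\}$. Backward induction bounds the left side of (3) by $U_{T+1}(s_1)$.

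For the replay, put $d_z=\sum_tN^{\pi_t}(z)$. Since $\mathbb Ee^{n_z-2d_z}\le1$, we have $n_z\le2d_z+m/2$ except with probability $e^{-m/2}$. For $z\in\mathcal K$ this gives $16d_z\ge4n_z$. By Chernoff's bound, the replay then has fewer than $2n_z$ visits with probability at most $e^{-m/2}$. A union bound finishes the proof. ∎

We may regard the replay as reading successors from infinite i.i.d. lists, one per pair, independent of the first $T$ episodes. We analyze the algorithm as if these lists were fully available, and account for a shortage at the end. From now on we condition on the first $T$ episodes and assume (3).

**Lemma 2.** *With probability at least $0.97$, (2) is feasible and $\hat c_0\ge J^\star-2\epsilon$.*

*Proof.* Let $\pi^\star$ solve (1). Let $N$ and $\widehat N$ be the true and empirical versions of $N^{\pi^\star,\mathcal Z^\circ}$. By (3), $\langle N,r_j\rangle\ge J_j(\pi^\star)-\epsilon$.

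The layers of $\widehat P$ are independent, so $\mathbb E\widehat N=N$. By (3) and Markov's inequality, the last constraint in (2) holds with probability at least $0.98$.

Moreover, $\langle\widehat N-N,r_j\rangle=\sum_zN(z)(\widehat P_z-P_z)\widehat V_j$, where $\widehat V_j\in[0,1]$ is the empirical value of the stopped policy. On the successors of $z$, it depends only on later layers. Hoeffding's lemma, applied layer by layer with $\sum_zN(z)^2/n_z\le1/m$, gives $\mathbb P(\langle\widehat N-N,r_j\rangle<-\epsilon)\le e^{-2m\epsilon^2}$. A union bound over $j$ shows that $(\pi^\star,\mathcal Z^\circ)$ satisfies (2) with objective at least $J^\star-2\epsilon$. ∎

### B. Proof of Theorem 3

We reveal a few values of a random member of the class until its posterior mean is accurate everywhere. This is in the spirit of the conditioning argument of Raghavendra and Tan (2012). Here the states to reveal are selected by the posterior Bellman residual.

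Let $E$ be $a$-shattered and let $\xi\in\{\pm1\}^E$ be uniform. Let $V$ be a member that realizes $\xi$, let $u=\mathcal TV-V$, and let $\pi$ be a greedy policy for $V$. Set

$$\eta=\frac a{40},\qquad p=\frac1{SH},\qquad\tau=\frac{\eta p}{1+\log H}.$$

**The revealing process.** Every state has a counter $w(s)$, initially $0$. A bar denotes conditional expectation given the transcript so far. While some unrevealed state has $\bar u(s)>w(s)$, take the first such state, add $\tau$ to its counter, and toss a fresh coin with success probability $p$. On success, *reveal* $s$ by announcing which of $\lceil1/\eta\rceil$ equal subintervals of $[0,1]$ contains $V(s)$. The transcript records all tosses and announcements. Since $u\le1$, the process has bounded length.

**Few states are revealed.** The successive values of $\bar u(s)$ form a martingale in $[0,1]$, and the final counter is at most $\tau+\sup\bar u(s)$. Doob's maximal inequality gives

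$$\mathbb Ew(s)\le2\tau+\int_\tau^1\frac{\mathbb Eu(s)}y\,dy=2\tau+\mathbb Eu(s)\log\frac1\tau.$$

The expected number of revealed states is $(p/\tau)\sum_s\mathbb Ew(s)$. Each coin is independent of $\xi$ and of the past. The chain rule for mutual information, measured in bits, therefore gives

$$I(\xi;\text{transcript})\le\Big(2+\frac{R(1+\log H)\log(1/\tau)}\eta\Big)\log_2\lceil1/\eta\rceil.\tag{4}$$

**The final posterior mean is accurate.** Let $F=V-\bar V$ at termination. At revealed states, $|F|\le\eta$.

For every action $b$, the inequality $V(s)\ge r(s,b)+P_{s,b}V-u(s)$ always holds. It is linear in $(V,u)$, so it also holds for $(\bar V,\bar u)$. On the other hand, $V(s)\le r(s,\pi(s))+P_{s,\pi(s)}V$. Subtracting, and using $\bar u(s)\le w(s)$, we obtain at every unrevealed state

$$F(s)\le w(s)+P_{s,\pi(s)}F.\tag{5}$$

Fix a state $s_0$. Given $\xi$, draw a trajectory of $\pi$ from $s_0$, independently of the coins. Let $X$ be the number of tosses made on the longest prefix of this trajectory that contains no revealed state. Iterating (5) gives

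$$F(s_0)\le\eta+\tau\,\mathbb E[X\mid\xi,\text{coins}].$$

Now condition on $\xi$ and the trajectory instead. The location of each toss is chosen before its outcome is seen. Hence a fixed prefix receives at least $y$ tosses, all unsuccessful, with probability at most $e^{-py}$. There are at most $H$ prefixes, so $\mathbb P(X\ge y)\le He^{-py}$ and $\mathbb EX\le(1+\log H)/p$.

It follows that $\mathbb EF(s_0)_+\le2\eta$. Since $\mathbb EF(s_0)=0$, we get $\mathbb E|F(s_0)|\le4\eta$.

**Conclusion.** For $s\in E$, the sign of $\bar V(s)-l_s$ differs from $\xi_s$ only if $|F(s)|\ge a$. This has probability at most $1/10$. The bits $\xi_s$ are independent, so Fano's inequality gives $I(\xi;\text{transcript})\ge|E|/2$. Comparing with (4) proves the theorem. ∎

### C. Small Deviations Undo Overfitting

**Lemma 3.** *With probability at least $0.99$, the following holds for every $(\sigma,\mathcal Z')$ satisfying the last constraint of (2). The true augmented MDP has a flow $N^\circ$ with*

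$$\max_s\mathrm{dev}_{N^\circ}(s)\le\delta,\qquad\langle N^\circ,r_j\rangle\ge\langle\widehat N,r_j\rangle-3\epsilon\quad(0\le j\le M).$$

*Proof.* **Duality.** For a probability vector $\lambda$ on $\{0,\dots,M\}$ and $u\in\mathbb R_+^{\mathcal S}$, define $V=V_{\lambda,u,\sigma}$ by

$$V(s)=\max\Big\{\sum_a\sigma(a|s)q(s,a),\ \max_aq(s,a)-u(s)\Big\},\qquad q(z)=r_\lambda(z)+P_zV.$$

This is the optimal value of the augmented MDP when deviating at $s$ costs $u(s)$. Both $V$ and $q$ lie in $[0,1]$. Flows form a polytope, and always playing $*$ has zero deviation. Linear programming duality therefore gives

$$\max_{N:\,\mathrm{dev}_N\le\delta}\ \min_j\big(\langle N,r_j\rangle-\langle\widehat N,r_j\rangle\big)=\min_{\lambda,u}\big(V_{\lambda,u,\sigma}(s_1)-\langle\widehat N,r_\lambda\rangle+\delta\|u\|_1\big).$$

Replacing $u$ by $\min\{u,1\}$ does not change $V$, so we may assume $u\le1$.

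Since $q\ge0$, we have $V(s)\ge\sum_{a:(s,a)\in\mathcal Z'}\sigma(a|s)q(s,a)$. Multiply by the empirical probability of arriving at $s$ without having left $\mathcal Z'$, and sum over $s$. This yields $\langle\widehat N,r_\lambda\rangle-V(s_1)\le\sum_z\widehat N(z)(\widehat P_z-P_z)V$. It thus suffices to prove, uniformly,

$$\sum_z\widehat N(z)\,|(\widehat P_z-P_z)V_{\lambda,u,\sigma}|\le3\epsilon+\delta\|u\|_1.\tag{6}$$

**Covering.** For an integer $0\le R\le SH$, let $\mathcal V_R$ consist of all $V_{\lambda,u,\sigma}$ with $u\le1$ and $\|u\|_1\le R$. This class does not depend on the data. For fixed $\lambda$, its members satisfy $0\le\mathcal TV-V\le u$ for the reward $r_\lambda$, so Theorem 3 applies.

We use the following result of Alon et al. (1997). If a class of $[0,1]$-valued functions on $k$ points has no $(a/4)$-shattered set larger than $f$, then it has a sup-norm $a$-cover of log-size at most $C(1+f)\log^2(2k/a)$.

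To handle $\lambda$, let $\lambda'$ be the empirical law of $\lceil C\ell/a^2\rceil$ draws from $\lambda$. By Hoeffding's inequality, some outcome has $\|r_\lambda-r_{\lambda'}\|_\infty\le a/(2H)$. This replacement changes $V$ by at most $a/2$, and there are at most $e^{C\ell^2/a^2}$ possible $\lambda'$. Consequently, for $\epsilon/(4H)\le a\le1$, the class $\mathcal V_R$ has an $a$-cover of log-size at most $C\ell^5(1+R)/a^2$.

**Chaining.** Use the scales $a_l=2^{-l}$, down to the first one that is at most $\epsilon/(2H)$. Every $V\in\mathcal V_R$ is a sum of $O(\ell)$ increments $f_l$ and a remainder of sup norm at most $\epsilon/(2H)$. Here $\|f_l\|_\infty\le3a_l$, and $f_l$ ranges over a fixed set of log-size at most $C\ell^5(1+R)/a_l^2$.

For a fixed increment $f$ at scale $a$ and $z\in\mathcal K$, set

$$X_z=\Big(\frac{n_z((\widehat P_z-P_z)f)^2}{18a^2}-\log(2SAH)\Big)_+.$$

These variables are independent. Hoeffding's inequality gives $\mathbb P(X_z>y)\le e^{-y}/(SAH)$, and hence $\mathbb E\exp(\frac12\sum_zX_z)\le e$. So with probability at least $0.99$, simultaneously for all $R$, scales and increments,

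$$\sum_zX_z\le C\ell^5(1+R)/a^2.$$

Thus the entropy is paid once for all pairs together.

Let $\omega=\sum_z\widehat N(z)/n_z\le50\epsilon/m$. Using $\widehat N\le1$, $\sum_z\widehat N(z)\le H$ and Cauchy–Schwarz,

$$\sum_z\widehat N(z)|(\widehat P_z-P_z)f|\le Ca\sqrt\omega\Big(\sqrt{H\ell}+\sqrt{\textstyle\sum_zX_z}\Big)\le C\sqrt{\ell^5(H+R)\omega}.$$

Summing over scales, the left side of (6) is at most

$$\epsilon+C\sqrt{\ell^7(H+R)\epsilon/m}\le2\epsilon+C\ell^7(H+R)/m\le2\epsilon+\delta(H+R)/2.$$

Taking $R=\lceil\|u\|_1\rceil$ and using $\delta H\le\epsilon$ proves (6). ∎

### D. Correction

Condition also on $\widehat P$, and assume the conclusions of Lemmas 2 and 3. Let $x_t(s,b)$ be the probability, given the earlier rounds, that the retained part of rollout $t$ contains $(s,b)$. Let $x=\frac1m\sum_tx_t$.

**Lemma 4.** *We have $\mathbb E\max_j(\hat c_j-\langle x,r_j\rangle)_+\le14\epsilon$ and $\mathbb E\max_s\mathrm{dev}_x(s)\le106\delta$.*

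*Proof.* Run a Markov policy that induces $N^\circ$ in $\mathcal M'$, and call its flow $N'$. By Lemma 3 and (3), $\mathrm{dev}_{N'}\le\delta$ and $\langle N',r_j\rangle\ge\hat c_j-4\epsilon$.

**The policy update.** Flow conservation gives

$$\frac1\epsilon\sum_{s,b}N'(s,b)\log\frac{\mu_{t+1}(b|s)}{\mu_t(b|s)}=\langle N',r_{\lambda_t}\rangle-\langle u_t,\mathrm{dev}_{N'}\rangle-W_t(s_1)+\zeta_t,$$

where $\zeta_t=\sum_{s,b}N'(s,b)[W_t(s'_t(s,b))-P'_{s,b}W_t]$. Given the earlier rounds, $W_t$ on a layer depends only on samples drawn at that layer and later ones. Hence $\mathbb E\zeta_t=0$.

The left sides sum to at most $H\log(A+1)/\epsilon\le\epsilon m$, and $\langle u_t,\mathrm{dev}_{N'}\rangle\le\epsilon$. Therefore

$$\frac1m\sum_t\mathbb E\big[W_t(s_1)-\langle\lambda_t,\hat c\rangle\big]\ge-6\epsilon.\tag{7}$$

Let $G_t$ be the total of $r_{\lambda_t}$, minus penalties, on the uncut rollout of round $t$. The quantity $e^{\epsilon W_t(s_1)}$ is the exponential moment of the same total under $\mu_t$ in the sampled graph. The layers are sampled independently, so $\mathbb Ee^{\epsilon W_t(s_1)}=\mathbb Ee^{\epsilon G_t}$. Thus $\mathbb EW_t(s_1)\le\mathbb E(e^{\epsilon G_t}-1)/\epsilon$. We claim that

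$$\frac{e^{\epsilon G_t}-1}\epsilon\le\langle\lambda_t,Y_t\rangle-\frac12\langle u_t,D_t\rangle+4\epsilon.\tag{8}$$

If no cut occurs, then $G_t=\langle\lambda_t,Y_t\rangle-\langle u_t,D_t\rangle\in[-2,1]$, and (8) follows from $e^y\le1+y+y^2$. If a cut occurs, then $G_t\le-1$, so the left side is at most $-1+\epsilon$. The right side is at least $-1+4\epsilon$, since the retained penalty is at most $2$.

**The dual updates.** Let $\bar Y$ and $\bar D$ be averages over rounds. The usual potential bounds for exponential weights give

$$\frac1m\sum_t\langle\lambda_t,Y_t-\hat c\rangle\le\min_j(\bar Y(j)-\hat c_j)+\frac{\log(M+2)}{\epsilon m}+\epsilon,$$

$$\max_s\bar D(s)\le\frac{\log(SH)}m+\frac2m\sum_t\langle p_t,D_t\rangle.$$

Combining these with (7) and (8),

$$\mathbb E\max_j(\hat c_j-\bar Y(j))+\frac\epsilon{4\delta}\,\mathbb E\max_s\bar D(s)\le13\epsilon.$$

The first term is non-negative because of the dummy criterion, so each term is at most $13\epsilon$.

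**From rollouts to $x$.** The Azuma–Hoeffding bound gives $\mathbb E\max_j|\bar Y(j)-\langle x,r_j\rangle|\le\epsilon$. A Bernoulli variable $D$ with mean $v$ satisfies $\mathbb Ee^{v/2-D}\le1$. Applying this round by round gives $\mathbb E\max_s(\frac12\mathrm{dev}_x(s)-\bar D(s))\le\log(SH)/m\le\delta$. Both claims follow. ∎

### E. Rounding and Proof of Theorem 1

Condition on Step 3 and write $x(s)=\sum_bx(s,b)$. Call $s$ *rare* if $x(s)<\epsilon/(SH)$. At each other state, independently draw $\pi(s)$ with law $x(s,\cdot)/x(s)$. Let $V^\pi(s)\in[0,1]^{M+1}$ be the vector of values of $\pi$ in $\mathcal M'$ when episodes end on reaching a rare state.

**Lemma 5.** *We have $\mathbb E\max_j(\langle x,r_j\rangle-V_j^\pi(s_1))_+\le2\epsilon+(\epsilon/\delta)\max_s\mathrm{dev}_x(s)$.*

*Proof.* We use exchangeable pairs (Chatterjee 2007). Write $r=(r_0,\dots,r_M)$ and $y(\pi)=\langle x,r\rangle-V^\pi(s_1)$. Cutting only removes mass, so the outflow of $x$ at each state is at most its inflow. Since $V^\pi\ge0$, coordinatewise

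$$y(\pi)\le\sum_{s,b}x(s,b)\big[r(s,b)+P'_{s,b}V^\pi-V^\pi(s)\big].\tag{9}$$

Rare states contribute at most $\epsilon$ to this sum.

For a state $s$ that is not rare, let $\pi^s$ be $\pi$ with the action at $s$ resampled, and put $\Delta_s=V^{\pi^s}(s)-V^\pi(s)$. No state is visited twice, so $s$ contributes $x(s)\mathbb E[\Delta_s\mid\pi]$ to (9). Also $y(\pi)-y(\pi^s)=N^\pi(s)\Delta_s$, where $N^\pi(s)$ is the probability of reaching $s$ in this terminated process. That probability is independent of both actions at $s$.

Let $\theta=\ell/\epsilon$ and $\Phi(y)=\theta^{-1}\log(1+\sum_je^{\theta y_j})$. This function is convex and dominates $\max_j(y_j)_+$. Its gradient is non-negative with $\ell_1$ norm at most $1$, and $v^\top\nabla^2\Phi\,v\le\theta\|v\|_\infty^2$. From $\Phi(y)\le\Phi(0)+\langle\nabla\Phi(y),y\rangle$, $\Phi(0)\le\epsilon$ and (9),

$$\mathbb E\Phi(y(\pi))\le2\epsilon+\sum_{s\text{ not rare}}x(s)\,\mathbb E\langle\nabla\Phi(y(\pi)),\Delta_s\rangle.$$

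Exchanging $\pi$ and $\pi^s$ changes the sign of $\Delta_s$. The expectation in the sum therefore equals

$$\frac12\mathbb E\langle\nabla\Phi(y(\pi))-\nabla\Phi(y(\pi^s)),\Delta_s\rangle\le\frac\theta2\,\mathbb EN^\pi(s)\ \mathbb P(\pi(s)\ne\pi^s(s)).$$

If the two actions differ, at least one is not $*$. So the last probability is at most $2\,\mathrm{dev}_x(s)/x(s)$. Finally, $\sum_sN^\pi(s)\le H$ and $\theta H=\epsilon/\delta$. ∎

*Proof of Theorem 1.* In Step 4, different layers use different rollouts. Within a layer, given the states at which actions are retained, those actions are independent with laws $x(s,\cdot)/x(s)$. With probability at least $0.99$, an action is recorded at every state that is not rare. The output can therefore be coupled with the policy $\pi$ of Lemma 5 so that, on this event, they agree at all such states. Rewards are non-negative, so the true values of the output are then at least $V^\pi(s_1)$.

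Lemmas 4 and 5 give $\mathbb E\max_j(\hat c_j-V_j^\pi(s_1))_+\le122\epsilon$. By Markov's inequality, this maximum is at most $1220\epsilon$ with probability at least $0.9$. By (2) and Lemma 2, the output is then a $1222\epsilon$-solution.

The failure probabilities sum to at most $0.02+0.03+0.01+0.01+0.1<1/5$. The number of rollouts is $17T+m+H\lceil(SH/\epsilon)\log(100SH)\rceil=O(SAH^2\ell^9/\epsilon^3)$. ∎

### F. Proof of Theorem 2

Let $H'=\lfloor H/4\rfloor$ and $\epsilon'=\epsilon H/H'\le5\epsilon$. Put

$$L=2\lceil\log_2d\rceil,\qquad\beta=200\epsilon'L^{3/2},\qquad B_0=\lfloor1/(16\beta)\rfloor.$$

For small $c$, the number $d$ is large and $B_0\ge1$. We use $B$ ladders of $D$ rungs each, chosen as follows.

- If $M\ge1/\epsilon$, take $D=\min\{H',\lfloor d/10\rfloor\}$ and $B=\min\{B_0,\lfloor d/(10D)\rfloor\}$.
- Otherwise, if $H\ge1/\epsilon$, take the same $D$ and $B=1$.
- Otherwise, take $D=1$ and $B=\min\{B_0,\lfloor d/10\rfloor\}$.

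In every case $d/(CL^{3/2})\le BD\le d/10$.

**Transitions.** Label each action of agents 1 and 2 with a sign, using both signs for each agent.

The first part is the waiting tree of Domingues et al. (2021). It is a complete binary tree with between $S/8$ and $S/4$ leaves. Agent 2's sign decides when to leave the root, which must happen by step $H'$. Agent 1's signs select the leaf. An *arm* is a triple consisting of an arrival time, a leaf and a joint action. There are $I\ge SAH/40$ arms, and each rollout plays exactly one, before step $2H'$.

The other states are a crash state and $(k,t,\pm)$ for $k\le B$ and $t\le D+1$. This uses at most $S$ states per layer.

Arm $i$ has unknown parameters $b_{ikt}\in[-1,1]$. It first selects $k$ uniformly. With probability $1/2$, it moves to $(k,1,+)$ or $(k,1,-)$ with equal chances. Otherwise it selects $t\le D$ uniformly and moves to $(k,t,\pm)$ with probability $(1\pm\beta b_{ikt})/2$.

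For $t\le D$, the state $(k,t,\pm)$ stays put except at step $2H'+t$. At that step, if the two agents play the same sign $v$, it moves to $(k,t+1,v)$. If their signs differ, it crashes. The crash state and the states $(k,D+1,\pm)$ are absorbing.

**Rewards and constraints.** Let $g_k$ be the probability of ending at the goal $(k,D+1,+)$, let $g=\sum_kg_k$, and let $f$ be the crash probability. The team maximizes $g$ subject to

$$\frac{\epsilon'}\beta g+f\le\frac{\epsilon'}\beta\Big(\frac12+\beta\Big).\tag{10}$$

When $B,D\ge2$, we add the constraints $g_k\le5/(8B)$. There are at most $M$ constraints, and we pad with vacuous ones.

Rewards and costs are paid during the last $H'$ steps, and each per-step cost is subtracted from $1/H$ to obtain the form (1). Accuracy $\epsilon$ then corresponds to accuracy $\epsilon'$ in the quantities above. Always playing the sign $-$ on the ladders is strictly feasible.

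**A solution identifies the best arm.** Define $\Gamma_i=\frac\beta{4BD}\sum_{k,t}|b_{ikt}|\le\beta/4$. For a given policy, let $p_i$ be the probability of playing arm $i$, which does not depend on the parameters. Let $\bar b=\sum_ip_ib_i$.

First suppose that the policy is deterministic on the ladders and never crashes. Call a ladder *full*, *balanced* or *empty* according as two, one or none of its first-rung states lead to the goal. In a balanced ladder the two paths never merge, so exactly one state on each rung leads to the goal. Thus

$$g_k=\frac1{2B}+\frac\beta{4BD}\sum_t\xi_{kt}\bar b_{kt}$$

for some signs $\xi_{kt}$, and all sign patterns are attainable. Policies with only balanced ladders are feasible, so the optimum is at least $\frac12+\max_i\Gamma_i$. A full ladder has $g_k\ge(3-\beta)/(4B)$, and an empty ladder has $g_k\le(1+\beta)/(4B)$.

Now take any $\epsilon$-solution. It has $g\ge\frac12+\max_i\Gamma_i-\epsilon'$. Together with (10), relaxed by $\epsilon'$, this gives $f\le3\epsilon'$ and $g\le\frac12+2\beta$.

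Since the two signs at a state are independent, their probabilities satisfy $\pi_{++}\pi_{--}=\pi_{+-}\pi_{-+}$. Hence

$$\min\{\pi_{++},\pi_{--}\}\le\tfrac12(\pi_{+-}+\pi_{-+}).$$

Replace each ladder decision by its more likely agreeing move. Coupled trajectories of the two policies differ with probability at most $\frac32f\le5\epsilon'$. The new policy therefore has $g'\le\frac12+3\beta$. There are three cases.

- If $B,D\ge2$, then $g'_k\le\frac5{8B}+6\epsilon'<\frac{3-\beta}{4B}$, so no ladder is full.
- If $B=1$, then $\frac12+3\beta<\frac{3-\beta}4$, so the ladder is not full.
- If $D=1$, full and empty ladders contribute exactly $1/B$ and $0$. Having more full than empty ladders would give $g'\ge\frac12+\frac1{2B}-\frac\beta4>\frac12+3\beta$, which is impossible.

In each case $g'\le\frac12+\sum_ip_i\Gamma_i$. Every $\epsilon$-solution thus satisfies

$$\sum_ip_i\Gamma_i\ge\max_i\Gamma_i-6\epsilon'.\tag{11}$$

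**Two indistinguishable priors.** We use moment matching, as in Cai and Low (2011). Let $b$ be the average of $L$ uniform signs $\chi_1,\dots,\chi_L$, conditioned on their product being $+1$ or on its being $-1$. The two laws of $b$ share all moments of order below $L$.

For even $y$, we have $\mathbb E[\chi_1\chi_2|y+\chi_1+\chi_2|]=\mathbf 1\{y=0\}$. So the two values of $\mathbb E|b|$ differ by

$$\frac2L\,\mathbb P(\chi_3+\dots+\chi_L=0)\ge L^{-3/2}.$$

Draw the $BD$ parameters of an arm independently from one of these laws. The two means of $\Gamma_i$ differ by at least $50\epsilon'$. By Chebyshev's inequality, $\Gamma_i$ is within $13\epsilon'$ of its mean except with probability $15L^3/(BD)\le0.01$. Conditioning on this event defines a *low* prior and a *high* prior. If arm $i$ is high and all others are low, it leads by at least $24\epsilon'$, and (11) forces $p_i\ge3/4$.

Consider $n_0=\lfloor BD/\beta^2\rfloor$ draws from one arm, and disclose the branch, ladder and rung of each draw. Under an unconditioned prior, the $n'$ biased signs $v_l$ observed at a rung have density

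$$\sum_{E\subseteq[n']}\beta^{|E|}\,\mathbb E[b^{|E|}]\prod_{l\in E}v_l$$

with respect to the uniform law. By Parseval's identity, the total variation distance between the two versions is at most $\big(\sum_{j\ge L}\binom{n'}j\beta^{2j}\big)^{1/2}$.

Since $\mathbb E\binom{n'}j\le\beta^{-2j}/j!$, the mean of this bound is at most $\sqrt{2/L!}$. Summing over rungs gives at most $d\sqrt{2/L!}\le0.01$. After the conditioning, the laws of $n_0$ draws under the low and high priors are within $0.03$ in total variation.

**Conclusion.** Suppose that a learner uses at most $In_0/10$ rollouts. Draw all arms independently from the low prior. At most $I/10$ arms are played more than $n_0$ times, and at most one has $p_i\ge3/4$ in the output. So for some $i$, the event that arm $i$ is played at most $n_0$ times and has $p_i<3/4$ has probability at least $0.8$.

This event depends on arm $i$ only through its first $n_0$ draws. When arm $i$ is drawn from the high prior instead, the event still has probability at least $0.77$, and on it the learner fails. Therefore

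$$\mathsf K^\star\ge\frac{In_0}{10}\ge\frac{SAH\,d}{C\epsilon^2L^{9/2}}.\qquad∎$$

### G. Proof of Corollary 1

The lower bounds are Theorem 2. For $S\ge H/\epsilon$, the upper bound is Theorem 1.

For $\epsilon\le1/H$, we use the RF-Express algorithm of Ménard et al. (2021, Lemma 1 and Theorem 1). In our scaling, with probability at least $2/3$, it stops after $\widetilde O(S^2AH/\epsilon^2)$ rollouts with a model that evaluates every deterministic Markov policy, under every reward, to within $\epsilon/2$.

The value of a randomized Markov policy is a mixture of such values, with weights that do not depend on the model. The same accuracy therefore holds on $\Pi$. Solving (1) in the estimated model, with thresholds $c_j-\epsilon/2$, gives an $\epsilon$-solution. ∎
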